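\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Noise-Induced Capture Under Dissipative Avoidance Feedback:\\ A Gaussian Perimeter Criterion for Smooth Workspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the long-run behavior of a second-order robot under Dissipative Avoidance Feedback (DAF) when isotropic white noise is added to its acceleration. The free space is any bounded connected domain of $\R^n$, $n\ge2$, with smooth boundary. We show that collisions have probability zero at every noise level, but that the robot can be \textit{captured}: it may approach one boundary component exponentially fast and follow it forever. This happens even in an empty round room, where the noise-free controller has no undesired limit point. The outcome is decided by one number per boundary component, the rate at which its Gaussian perimeter changes when it is moved into the free space. According as the smallest of these numbers is positive, zero or negative, the closed loop is exponentially ergodic, null recurrent, or almost surely captured. The avoidance gain does not enter the criterion. In each such workspace, weak enough noise brings the robot to every neighborhood of the target in finite mean time, with no curvature condition. We also give an explicit admissible noise level for convex worlds, show that it fails for non-convex ones, and find the exact threshold for a bounded repulsive term to restore ergodicity.
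\end{abstract}

\section{Introduction}
A reactive controller for a robot with second-order dynamics has to remove the velocity toward an obstacle before the distance vanishes. Artificial potential fields (APF) \cite{Khatib} do so with a repulsive force. The Dissipative Avoidance Feedback (DAF) of Smaili, Tang, Berkane and Hamel \cite{DAF}, which builds on \cite{Tang}, instead damps the normal velocity with a gain inversely proportional to the distance. Its authors prove safety, locate the undesired limit points, and study their stability under a curvature condition. They leave uncertainties to future work.

Random disturbances have been studied for other designs. Under APF, white noise in the acceleration produces a Langevin equation, whose stationary law is a Gibbs measure at every noise level; see \cite{HM} for ergodicity with singular potentials. For control barrier functions, attention has centered on almost sure safety \cite{Clark,SoClarkFan}. Noise has also been injected on purpose to navigate non-convex domains with reflected diffusions \cite{Elamvazhuthi}. DAF raises a different question, because its avoidance term resists departure from an obstacle as much as it resists approach. The same property of lubrication forces underlies the gluey particle model \cite{Maury,Lefebvre}. \textit{Once noise has pushed the robot against a wall, does it come back?}

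The closest mathematical results concern diffusions whose noise degenerates on an invariant boundary. There, an averaged growth rate decides between persistence and extinction \cite{Benaim,HN,BRY}, and boundary surfaces are classified as attracting, neutral or repelling \cite{FK}; see also \cite{KL}. A related localization transition is known for inertial particles in inhomogeneous turbulence \cite{BFF}. We borrow from the mathematical literature the idea of correcting the logarithm of the distance by the solution of a Poisson equation. Its theorems do not apply directly to DAF. Here the noise keeps its full strength at the wall, the drift is singular, and the limiting motion is a hypoelliptic diffusion on a non-compact space with two dimensions fewer than the state space.

The objective of this work is to answer the question for every smooth, bounded and connected free space, all gains and all noise levels, including the critical ones. Let $\mathcal N$ be the Gaussian law that the position would have in steady state if there were no obstacles. We prove that a boundary component can capture the robot exactly when its perimeter, weighted by the density of $\mathcal N$, has a negative derivative as the component moves into the free space. To our knowledge, neither this capture nor any recurrence result for DAF under noise has been reported. The criterion turns a question on the closed loop into one of Gaussian geometry. For convex rooms we then use an inequality of Kolesnikov and Milman \cite{KM}, which is an infinitesimal form of Ehrhard's inequality.

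Section \ref{sec:prelim} collects the known tools, and Section \ref{sec:problem} sets up the model. Section \ref{sec:main} states the classification. Section \ref{sec:examples} evaluates the criterion in several environments, and Section \ref{sec:conclusion} concludes. The two theorems are proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}
The Euclidean norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive constants that may change from line to line. A continuous real function is \textit{proper} if its sublevel sets are compact.

Consider a diffusion with smooth coefficients, generator $\cL$ and transition kernel $P_t$ on a connected non-compact manifold. We call it \textit{regular} if it does not explode, satisfies the parabolic H\"ormander condition, and has $P_t(x,O)>0$ for all $t>0$, all $x$ and all non-empty open sets $O$. Such a process has continuous transition densities \cite{Hormander,IK}, and the following facts are standard \cite{MT,ADR}.

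\begin{lemma}\label{lem:standard}
For a regular diffusion, let $K$ be compact and $O$ be open and non-empty.
\begin{enumerate}
\item One has $\inf_{x\in K}P_1(x,O)>0$. Almost surely, the path does not remain in a compact set forever.
\item If some compact set is reached almost surely from every point, then $O$ is visited at arbitrarily large times almost surely. There is an invariant measure, unique up to a factor, and it charges $O$. If it is finite, time averages of non-negative continuous functions converge almost surely to their normalized means. If it is infinite, the fraction of time spent in $K$ tends to zero almost surely.
\item If $W>0$ is smooth and proper with $\cL W\le C-cW$, then $O$ is reached in finite mean time from every point. There is a unique invariant probability $\pi$, it satisfies $\pi(W)<\infty$, and $|P_tf-\pi(f)|\le C'e^{-c't}W$ whenever $|f|\le W$.
\end{enumerate}
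\end{lemma}

We also need the interior gradient estimate for kinetic equations; see \cite{Hormander} and the Schauder theory in \cite{HS,IM}.

\begin{lemma}\label{lem:interior}
Let $f(t,x,y)$ be a smooth solution on $(-1,1)^{1+2k}$ of
\[
\partial_tf+y^\top\nabla_xf+b^\top\nabla_yf+\tr(a\nabla_y^2f)=g,
\]
with $a$ uniformly positive definite. Then $\|\nabla f(0)\|\le C(1+\sup|f|)$, where $C$ depends only on $k$, the ellipticity constant, and bounds on $a$, $b$, $g$ and finitely many of their derivatives.
\end{lemma}

\section{Problem Formulation}\label{sec:problem}
Let $\Omega\subset\R^n$, $n\ge2$, be the open set of admissible positions of the robot's center. In \cite{DAF} this is the interior of the practical free space, which already accounts for the robot's radius and a safety margin. The target is $p_d\in\Omega$. We write $d(p):=\dist(p,\partial\Omega)$ and, near the boundary,
\[
\eta:=\nabla d,\qquad \bH:=\nabla^2d.
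\]
Thus $\eta$ is the unit normal pointing into $\Omega$, and $\bH\eta=0$.

\begin{assumption}[Smooth free space]\label{ass:space}
The set $\Omega$ is bounded and connected, with $\mathcal C^\infty$ boundary.
\end{assumption}

The components of $\partial\Omega$ are the outer wall $\Sigma_0$ and the obstacle boundaries $\Sigma_1,\dots,\Sigma_m$, with $m\ge0$. Fix $h>0$ such that $(q,s)\mapsto q+s\eta(q)$ is a diffeomorphism from $\partial\Omega\times[0,h)$ onto $\{p\in\overline\Omega:d(p)<h\}$.

\begin{assumption}[Avoidance gain]\label{ass:gain}
There are $0<\epsilon_1<\epsilon_2<h$ such that the $\mathcal C^\infty$ function $\gamma:(0,\infty)\to[0,\infty)$ satisfies $\gamma(s)=1/s$ for $s\le\epsilon_1$ and $\gamma(s)=0$ for $s\ge\epsilon_2$.
\end{assumption}

This is the gain of \cite{DAF}, except that we ask more smoothness of both $\gamma$ and $\partial\Omega$. We consider the dynamics
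\begin{align}
\dd p&=v\,\dd t,\qquad \dd v=u\,\dd t+\sigma\,\dd B,\label{eq:sde}\\
u&=-\nabla U(p)-k_2v-k_3\gamma(d(p))\eta(p)\eta(p)^\top v,\label{eq:daf}
\end{align}
where $B$ is a standard Brownian motion in $\R^n$ and $k_2,k_3,\sigma>0$. The last term of \eqref{eq:daf} is zero where $d\ge\epsilon_2$. The DAF controller corresponds to
\begin{equation}\label{eq:quad}
U(p)=\tfrac{k_1}{2}\|p-p_d\|^2,\qquad k_1>0,
\end{equation}
but we allow any $U\in\mathcal C^\infty(\overline\Omega)$. The problem is to decide whether the state $X=(p,v)$ stays in $\mathcal S:=\Omega\times\R^n$, and whether it keeps returning near $(p_d,0)$.

\section{Dissipative Avoidance Feedback Under Noise}\label{sec:main}
We first motivate the criterion. Where $d<\epsilon_1$, It\^o's formula gives
\begin{multline}\label{eq:balance}
\dd\big(k_3\log d+\eta^\top v+k_2d\big)\\
=\big(v^\top\bH v-\eta^\top\nabla U\big)\dd t+\sigma\eta^\top\dd B.
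\end{multline}
Noise-free identities of this type underlie \cite{Tang,Maury}. The logarithm of the clearance thus integrates a centrifugal term and the normal part of the attraction. Close to $\Sigma_i$, one expects the tangential motion to be in thermal equilibrium at the temperature
\[
\theta:=\frac{\sigma^2}{2k_2}.
\]
Averaging the drift in \eqref{eq:balance} over this equilibrium gives the \textit{release rate}
\begin{equation}\label{eq:Lambda}
\Lambda_i:=\frac{\int_{\Sigma_i}\big(\theta\tr\bH-\eta^\top\nabla U\big)e^{-U/\theta}}{\int_{\Sigma_i}e^{-U/\theta}},
\end{equation}
where the integrals are with respect to surface measure.

This number has a geometric meaning. Let $\mathcal P_i(s)$ be the integral of $e^{-U/\theta}$ over the parallel surface $\{q+s\eta(q):q\in\Sigma_i\}$. The area element of that surface is $\det(I+s\bH)$, so
\begin{equation}\label{eq:perimeter}
\Lambda_i=\theta\,\mathcal P_i'(0)/\mathcal P_i(0).
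\end{equation}
For the potential \eqref{eq:quad}, $\mathcal P_i$ is a constant multiple of the perimeter for the Gaussian law
\[
\mathcal N:=\mathcal N(p_d,\tau I),\qquad \tau:=\frac{\sigma^2}{2k_1k_2}.
\]
This is the stationary law of the position for the PD loop without obstacles. Its mean-square error is $n\tau$.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sde}--\eqref{eq:daf} under Assumptions \ref{ass:space} and \ref{ass:gain}, and let $\Lambda_*:=\min_i\Lambda_i$. For every initial state in $\mathcal S$, the following hold.
\begin{enumerate}
\item Almost surely, the solution exists and satisfies $p(t)\in\Omega$ for all $t\ge0$.
\item If $\Lambda_*>0$, the law of $X(t)$ converges exponentially fast in total variation to a unique invariant probability $\pi$. Every neighborhood of $(p_d,0)$ is reached in finite mean time, and $\pi(d^{-b})<\infty$ for some $b>0$.
\item If $\Lambda_*=0$, then almost surely $X$ visits every neighborhood of $(p_d,0)$ at arbitrarily large times, but for every $\delta>0$ the fraction of time during which $d(p)\ge\delta$ tends to zero.
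\item If $\Lambda_*<0$, then almost surely there is a random index $j$ with $\Lambda_j<0$ such that
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac1t\log\dist(p(t),\Sigma_j)=\frac{\Lambda_j}{k_3}.
\end{equation}
Each index $j$ with $\Lambda_j<0$ occurs with positive probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:energy}--\ref{app:main}.
\end{proof}

Theorem \ref{thm:main} shows that safety survives any noise level, while the navigation task can fail permanently. The rates \eqref{eq:Lambda} do not depend on $k_3$, $\epsilon_1$ or $\epsilon_2$. A larger avoidance gain therefore slows the decay in \eqref{eq:rate} but cannot prevent capture. Unlike the curvature condition of \cite{DAF}, which concerns individual points, the criterion is an average over a whole boundary component.

Since $U$ is arbitrary, the theorem also provides a remedy that needs no further measurement.

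\begin{corollary}\label{cor:bias}
Under the same assumptions, let $\psi$ be smooth on $[0,\infty)$ and vanish on $[\epsilon_2,\infty)$. Add the bounded term $\psi(d)\eta$ to \eqref{eq:daf}. Then Theorem \ref{thm:main} holds with $\Lambda_i+\psi(0)$ in place of $\Lambda_i$. In particular, the conclusions of Item 2) hold if and only if $\psi(0)>-\Lambda_*$.
\end{corollary}
\begin{proof}
Replace $U$ by $U+\int_{d}^\infty\psi$. On $\partial\Omega$, this changes $U$ by a constant and $\eta^\top\nabla U$ by $-\psi(0)$.
\end{proof}

The eigenvalues of $\bH$ on $\partial\Omega$ are at least $-1/h$. For \eqref{eq:quad}, it is thus enough to take $\psi(0)>k_1\operatorname{diam}\Omega+(n-1)\theta/h$, which requires no map of the environment.

\section{Geometric Conditions and Examples}\label{sec:examples}
In this section, $U$ is given by \eqref{eq:quad}, and $\mathcal K_i$ is the compact region bounded by $\Sigma_i$.

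Consider first an empty round room of radius $r$ centered at the target. The set of undesired limit points in \cite{DAF} is then empty. Since $\tr\bH=-(n-1)/r$ and $\eta^\top\nabla U=-k_1r$ on the wall,
\begin{equation}\label{eq:ball}
\Lambda_0=k_1\Big(r-\frac{(n-1)\tau}{r}\Big).
\end{equation}
The robot is captured exactly when $(n-1)\sigma^2>2k_1k_2r^2$. Its random motion along the wall then presses it outward harder, on average, than the target pulls it inward. For instance, take $n=2$, $r=1$ and the gains $(k_1,k_2,k_3)=(3,2,8)$ of \cite{DAF}. The transition is at $\sigma^2=12$, and for $\sigma^2=24$ the clearance is $e^{-3t/8+o(t)}$.

\begin{theorem}\label{thm:geometry}
Under Assumption \ref{ass:space} and for the potential \eqref{eq:quad}, the following hold.
\begin{enumerate}
\item As $\sigma\to0$, $\Lambda_i\to k_1\dist(p_d,\Sigma_i)>0$ for every $i$.
\item If $\mathcal K_0$ is convex and $\mathcal N(\mathcal K_0)>1/2$, then $\Lambda_0>0$. If all the $\mathcal K_i$ are convex and $d(p_d)^2\ge n\tau$, then $\Lambda_*>0$.
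\item If $n=2$, or if $\mathcal K_0$ is convex, then $\Lambda_0<0$ for all large $\sigma$.
\item For all $a,\tau>0$, there is a planar free space satisfying Assumption \ref{ass:space}, with one obstacle, such that $d(p_d)\ge a\sqrt\tau$ and $\Lambda_1<0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:geometry}.
\end{proof}

By Item 1), weak noise frees the robot from every trap of a given smooth environment, whatever the shape of the obstacles. In a convex world, Item 2) says that it suffices for the root-mean-square error of the PD loop not to exceed the clearance of the target. By \eqref{eq:ball}, the factor $n$ there cannot be replaced by $n-1$. The constant $1/2$ is the best one valid in all dimensions, since the Gaussian mass of the critical ball tends to $1/2$ as $n\to\infty$. Item 4) shows that no condition on $d(p_d)/\sqrt\tau$ alone works for non-convex obstacles. The example is a thin plate that is corrugated on the side facing away from the target, and it requires a correspondingly small robot.

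\section{Conclusion}\label{sec:conclusion}
For smooth bounded workspaces and additive white noise, DAF is always safe, and its long-run behavior is fixed by the signs of the derivatives of the Gaussian perimeters of the boundary components. When one derivative is negative the robot is captured, and a large enough bounded repulsive term removes this failure. We have not estimated how the mean travel time depends on $\sigma$, nor proved that $\pi$ concentrates at the target as $\sigma\to0$. These questions remain open, as do the effects of input saturation and of noise in the measured normal velocity.

\appendix

\subsection{Energy Estimates and Safety}\label{app:energy}
In the proof of Theorem \ref{thm:main}, we modify $d$ on $\{d>\epsilon_2\}$ so that it is smooth on $\overline\Omega$ and remains at least $\epsilon_2$ there. We keep $\eta=\nabla d$ and $\bH=\nabla^2d$. The controller is unchanged. We also add a constant to $U$ so that $U\ge1$. The generator is
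\[
\cL=v^\top\nabla_p+u^\top\nabla_v+\tfrac{\sigma^2}{2}\Delta_v.
\]
With $\lambda:=1/(5\theta)$ and $\gamma=\gamma(d)$, define
\begin{gather*}
w:=\eta^\top v,\quad \ell:=k_3\log(1/d),\quad E:=U+\tfrac12\|v\|^2,\\
G:=e^{\lambda E},\qquad Q:=(E+\gamma w^2)G\ge G.
\end{gather*}
The function $\ell$ is bounded below. A subset of $\mathcal S$ is relatively compact exactly when $E$ and $\ell$ are bounded on it.

Since $\sigma^2/2=k_2\theta$, one has for every real $s$
\begin{equation}\label{eq:expE}
\frac{\cL e^{sE}}{e^{sE}}=s\Big(\frac{n\sigma^2}{2}-k_2(1-s\theta)\|v\|^2-k_3\gamma w^2\Big).
\end{equation}
Taking $s=\lambda$ and $s=4\lambda$ yields
\begin{equation}\label{eq:LG}
\cL G\le C-cQ,\qquad \cL G^4\le C-cG^4.
\end{equation}
The global version of \eqref{eq:balance} uses
\[
Z:=k_3\int_d^\infty\gamma(s)\,\dd s-w-k_2d.
\]
One has $\cL d=w$ and $\cL w=v^\top\bH v-\eta^\top\nabla U-k_2w-k_3\gamma w$. Hence
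\begin{equation}\label{eq:LZ}
\cL Z=\alpha:=\eta^\top\nabla U-v^\top\bH v,\qquad \nabla_vZ=-\eta.
\end{equation}
Moreover, $|\alpha|\le CE$ and $|Z-\ell|\le C\sqrt E$. In particular,
\begin{equation}\label{eq:compare}
e^{|Z-\ell|}\le C\sqrt G.
\end{equation}

For Item 1), the function $Z+G$ is proper on $\mathcal S$, and $\cL(Z+G)\le CE-cEG\le C'$. Stop $X$ when $Z+G$ first reaches a level $R$. Dynkin's formula shows that this occurs before a given time with probability $O(1/R)$. Thus $X$ does not leave $\mathcal S$ in finite time.

The process is then regular. Indeed, the brackets of the fields $\partial_{v_k}$ with the drift supply the position directions. Any two states are joined in any given time by a smooth curve in the connected set $\Omega$, and an additive control can follow this curve. The support theorem then gives $P_t(x,O)>0$.

We record two consequences. First, suppose that $f$ is smooth with $\|\nabla_vf\|\le CG^2$. By \eqref{eq:LG}, $\mathbb E\int_0^tG^4\,\dd s=O(t)$, so the martingale in It\^o's formula for $f$ has second moment $O(t)$. Doob's inequality at dyadic times and the Borel--Cantelli lemma give
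\begin{equation}\label{eq:LLN}
f(X(t))=\int_0^t\cL f(X(s))\,\dd s+o(t)\quad\text{a.s.}
\end{equation}
Taking $f=G$ and using \eqref{eq:LG}, we obtain almost surely
\begin{equation}\label{eq:growth}
E(X(t))=O(\log t),\qquad \int_0^tQ(X(s))\,\dd s=O(t).
\end{equation}
The second consequence is the usual hitting criterion.

\begin{lemma}\label{lem:hit}
If $V$ is smooth and proper, and $\cL V\le0$ outside a closed set $D\subset\mathcal S$, then $X$ reaches $D$ almost surely.
\end{lemma}
\begin{proof}
The process $V(X)$ stopped on $D$ is a local supermartingale bounded below, so its paths are bounded. A path that avoids $D$ therefore stays in a compact set. This has probability zero by Lemma \ref{lem:standard}.
\end{proof}

\subsection{The Boundary Corrector}\label{app:corrector}
Define the disjoint collars
\[
\mathcal C_i:=\{(p,v)\in\mathcal S:\dist(p,\Sigma_i)<\epsilon_1\}.
\]
Let $\Lambda$ be the function equal to $\Lambda_i$ on $\mathcal C_i$ and to zero off the collars.

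\begin{lemma}\label{lem:corrector}
There is a smooth function $\chi$ on $\mathcal S$, with $|\chi|\le CE$, $\|\nabla_v\chi\|\le CG$ and $\eta^\top\nabla_v\chi=0$, such that $Y:=Z+\chi$ satisfies
\begin{equation}\label{eq:LY}
|\cL Y+\Lambda|\le C\sqrt{d/G}\;Q.
\end{equation}
\end{lemma}
\begin{proof}
\textit{Step 1: the boundary process.} Let $\Pi:=I-\eta\eta^\top$. On the tangent bundle $T\Sigma_i=\{(q,\xi):q\in\Sigma_i,\ \eta(q)^\top\xi=0\}$, consider the vector field
\begin{equation}\label{eq:field0}
\dot q=\xi,\qquad \dot\xi=-(\xi^\top\bH\xi)\eta-\Pi\nabla U-k_2\xi,
\end{equation}
with coefficients evaluated at $q$. Let $\cL_0$ be this field plus $\frac{\sigma^2}{2}\Delta_\xi$, where $\Delta_\xi$ is the Laplacian of the fiber. This operator generates the Langevin process constrained to $\Sigma_i$. With $E=U+\|\xi\|^2/2$,
\[
\cL_0E=-k_2\|\xi\|^2+(n-1)\sigma^2/2\le C-2k_2E,
\]
so the process does not explode. It is regular for the same reasons as $X$, since $\Sigma_i$ is connected.

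Its invariant probability is $\mu_i\propto e^{-E/\theta}\,\dd q\,\dd\xi$; see \cite{LRS}. Indeed, $\cL_0$ is the sum of a Hamiltonian field and an Ornstein--Uhlenbeck operator in the fibers, and both preserve $\mu_i$. Given $q$, the vector $\xi$ is centered Gaussian with covariance $\theta\Pi$. Therefore $\mu_i(\alpha)=-\Lambda_i$.

Let $P^0_t$ be the semigroup of $\cL_0$. By Item 3) of Lemma \ref{lem:standard} with $W=E$, the integral $\chi_i:=\int_0^\infty P_t^0(\alpha+\Lambda_i)\,\dd t$ converges, and
\begin{equation}\label{eq:poisson}
|\chi_i|\le CE,\qquad \cL_0\chi_i=-\alpha-\Lambda_i
\end{equation}
in the sense of distributions. By H\"ormander's theorem, $\chi_i$ is smooth.

\textit{Step 2: the gradient grows polynomially.} Use a finite atlas of $\Sigma_i$, with position $x$ and velocity $y$ in $\R^{n-1}$. Equation \eqref{eq:poisson} becomes
\[
y^\top\nabla_x\chi_i+b^\top\nabla_y\chi_i+\tr\big(a(x)\nabla_y^2\chi_i\big)=g.
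\]
Here $a$ is uniformly positive definite, and $b$ and $g$ are polynomials of degree at most two in $y$, with coefficients smooth in $x$. Given $(x_0,y_0)$, put $r=r_0(1+\|y_0\|)^{-2}$, with $r_0$ small and fixed, and
\[
f(t,x,y):=\chi_i\big(x_0+r^2ty_0+r^3x,\ y_0+ry\big).
\]
Then $f$ solves the equation of Lemma \ref{lem:interior} with coefficients $a$, $rb$ and $r^2g$, composed with this change of variables. These coefficients and all their derivatives are bounded on the unit cube, uniformly in $(x_0,y_0)$. Also, $\sup|f|\le CE(x_0,y_0)$. Hence $\|\nabla\chi_i\|\le Cr^{-3}E\le CE^4$ at $(x_0,y_0)$. The differential of $\chi_i$ is therefore bounded by a power of $E$ also in the metric induced by $\R^{2n}$.

\textit{Step 3: extension.} For $\dist(p,\Sigma_i)<\epsilon_2$, define
\[
\Psi(p,v):=(q,\xi):=(p-d\eta,\ \Pi v)\in T\Sigma_i,
\]
and note that $\eta(p)=\eta(q)$. The differential of $\Psi$ maps the drift $(v,u)$ to
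\begin{align*}
\dot q&=\xi-d\,\bH(p)\xi,\\
\dot\xi&=-(\xi^\top\bH(p)\xi)\eta-\Pi\nabla U(p)-k_2\xi-w\bH(p)\xi.
\end{align*}
The singular term has disappeared because $\Pi\eta=0$. This tangent vector differs from \eqref{eq:field0} by at most $C(d+|w|)E$. The second-order parts agree exactly, since $\Delta_v(\chi_i\circ\Psi)=(\Delta_\xi\chi_i)\circ\Psi$. Also, $|\alpha-\alpha\circ\Psi|\le CdE$. By \eqref{eq:poisson} and Step 2, for some $N$,
\begin{equation}\label{eq:error}
|\cL(\chi_i\circ\Psi)+\alpha+\Lambda_i|\le C(d+|w|)E^N.
\end{equation}

Let $\zeta$ be a smooth cutoff, equal to $1$ on $[0,\epsilon_1]$ and supported in $[0,\epsilon_2)$. Set $\chi:=\zeta(d)\,\chi_i\circ\Psi$ near each $\Sigma_i$, and $\chi:=0$ elsewhere. The bounds on $\chi$ follow from Steps 1 and 2. One has $\eta^\top\nabla_v\chi=0$ because $\chi$ depends on $v$ only through $\Pi v$.

On the collars $\gamma=1/d$, so $d+|w|\le C\sqrt d\,(1+\gamma w^2)$. Since $E^N\le C\sqrt G$, \eqref{eq:error} gives \eqref{eq:LY} there. Off the collars, $d\ge\epsilon_1$, and $\cL Y$ is bounded by a power of $E$ by \eqref{eq:error}. Thus \eqref{eq:LY} holds there too.
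\end{proof}

It follows that, for some constant $C_0$,
\begin{equation}\label{eq:Yfacts}
|Y-\ell|\le C_0E\ \text{ on }\mathcal S,\qquad \|\nabla_vY\|\ge1\ \text{ on each }\mathcal C_i.
\end{equation}

\subsection{Lyapunov Functions}\label{app:lyapunov}
The first pair of functions detects the non-zero release rates.

\begin{lemma}\label{lem:W}
There are $\beta\in(0,1]$, a compact set $K\subset\mathcal S$ and smooth functions $W_\pm$ with
\begin{equation}\label{eq:Wsize}
c\,e^{\pm\beta Z}G\le W_\pm\le Ce^{\pm\beta Z}G,
\end{equation}
such that $\cL W_\pm\le-cW_\pm$ outside $K$, both off the collars and on each collar with $\pm\Lambda_i>0$.
\end{lemma}
\begin{proof}
For $\delta,\beta\in(0,1]$, let
\[
W_\pm:=e^{\pm\beta Z}J_\pm,\qquad J_\pm:=1+\beta(\delta G\pm\chi).
\]
By \eqref{eq:LZ} and the product rule,
\begin{multline*}
\beta^{-1}e^{\mp\beta Z}\cL W_\pm=J_\pm\big(\pm\alpha+\tfrac{\sigma^2}{2}\beta\|\eta\|^2\big)\\
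+\delta\cL G\pm\cL\chi\mp\sigma^2\eta^\top\nabla_vJ_\pm.
\end{multline*}
The right side equals $\pm\cL Y+\delta\cL G+O(\beta EG)$. By \eqref{eq:LG} and \eqref{eq:LY}, it is at most
\begin{equation}\label{eq:bracket}
\mp\Lambda+C\delta-\big(c\delta-C\beta-C\sqrt{d/G}\big)Q,
\end{equation}
with constants independent of $\delta$ and $\beta$.

Choose $\delta$ so that $C\delta\le|\Lambda_i|$ for every non-zero $\Lambda_i$. Then choose $\beta$ so that $C\beta\le c\delta/4$ and $J_\pm\ge(1+\beta\delta G)/2$. This is possible because $|\chi|-\delta G/2$ is bounded above, and it gives \eqref{eq:Wsize}. Outside a compact set, $C\sqrt{d/G}\le c\delta/4$. After enlarging that set, we also have $C\le cQ/4$ at all remaining states off the collars. At the states named in the lemma, \eqref{eq:bracket} is thus at most $-c\delta Q/4\le-c\delta G/4$.
\end{proof}

The second pair of functions is needed when a rate vanishes, and when rates of both signs occur.

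\begin{lemma}\label{lem:V}
There are $\kappa\in(0,\beta)$ and smooth functions $V$ and $S$ with the following properties, where $F:=e^{-\kappa Z}G$.
\begin{enumerate}
\item $V$ is proper, and $\cL V\le\max(-\Lambda,0)-F/2$ outside a compact set.
\item $\cL S\ge-|\Lambda|+F/2$ outside a compact set. Moreover, $\|\nabla_vS\|\le CG^2$, $S$ is bounded above on $\{d\ge\epsilon_1/2\}$, and $S(p,0)\to\infty$ as $d(p)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The product rule gives $\cL F=e^{-\kappa Z}(\cL G+O(\kappa EG))$. So $\cL F\le e^{-\kappa Z}(C-cQ)$ for small $\kappa$. Put $A:=2(C_0+1)/\lambda$, and fix such a $\kappa<\beta$ with $\kappa k_3\le1/2$ and $\kappa A\le1/4$. By \eqref{eq:compare},
\begin{equation}\label{eq:Fsize}
\sqrt{d/G}\le Ce^{-\kappa Z},\qquad c\,e^{-\kappa\ell}\sqrt G\le F\le CG^{3/2}.
\end{equation}
In view of \eqref{eq:LY}, there are then $M,C_1>0$ such that
\begin{equation}\label{eq:absorb}
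|\cL Y+\Lambda|+M\cL F\le e^{-\kappa Z}(C_1-Q).
\end{equation}

Choose a smooth concave $f:\R\to\R$ with $1/2\le f'\le1$ and $f''(y)=-e^{-\kappa y/2}$ for large $y$. We claim that, outside a compact set,
\begin{equation}\label{eq:key}
|\cL Y+\Lambda|+M\cL F+\tfrac{\sigma^2}{2}f''(Y)\|\nabla_vY\|^2\le-F/2.
\end{equation}
Where $Q\ge2C_1$, this follows from \eqref{eq:absorb} and $f''\le0$. Where $Q<2C_1$, the energy is bounded, so $Y=Z+O(1)$. Outside a compact set, such a state lies in a collar and $Z$ is large. By \eqref{eq:Yfacts}, the last term on the left is then at most $-ce^{-\kappa Z/2}\le-C_1e^{-\kappa Z}$, and \eqref{eq:key} follows again.

Let $\tilde f(y):=3y/2-f(y)$, so that $1/2\le\tilde f'\le1$ and $\tilde f''=-f''$. Define
\[
V:=f(Y)+MF,\qquad S:=\tilde f(Y)-MF.
\]
The chain rule and \eqref{eq:key} give, outside a compact set,
\[
\cL V\le-f'(Y)\Lambda-F/2,\qquad \cL S\ge-\tilde f'(Y)\Lambda+F/2.
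\]
These imply the two differential inequalities.

By \eqref{eq:Yfacts}, $f(Y)\ge\ell/2-C_0E-C$. By \eqref{eq:Fsize} and the elementary bound $ce^s\ge As-C$, one has $MF\ge A(\lambda E/2-\kappa\ell)-C$. Hence $V\ge\ell/4+E-C$, and $V$ is proper.

Finally, $\nabla_vF=(\kappa\eta+\lambda v)F$, which gives the gradient bound on $S$. On $\{d\ge\epsilon_1/2\}$, one has $S\le CE-c\sqrt G$, which is bounded above. For $v=0$ and $d\to0$, one has $Y\to\infty$ and $F\to0$.
\end{proof}

From now on, $K$ is a compact set containing the exceptional sets of Lemmas \ref{lem:W} and \ref{lem:V}.

\subsection{End of the Proof of Theorem \ref{thm:main}}\label{app:main}
For Item 2), \eqref{eq:compare} and \eqref{eq:Wsize} give $W_+\ge c\,d^{-\beta k_3}\sqrt G$, so $W_+$ is proper. Since all the rates are positive, Lemma \ref{lem:W} gives $\cL W_+\le C-cW_+$ on $\mathcal S$. Item 3) of Lemma \ref{lem:standard} yields the claim, with $b=\beta k_3$.

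For Item 3), one has $\Lambda\ge0$, so $\cL V\le0$ outside $K$. By Lemmas \ref{lem:hit} and \ref{lem:standard}, every non-empty open set is visited at arbitrarily large times. We show that the invariant measure is infinite.

Pick $j$ with $\Lambda_j=0$, and let $C_2$ be an upper bound for $S$ on $K\cup\{d\ge\epsilon_1/2\}$. Let $\Phi$ be smooth and convex, vanish on $(-\infty,C_2]$, and have slope one for large arguments. Set $\Theta:=\Phi(S)$ on $\mathcal C_j$ and $\Theta:=0$ elsewhere. This function is smooth, and $\|\nabla_v\Theta\|\le CG^2$. On $\mathcal C_j$,
\[
\cL\Theta\ge\Phi'(S)\cL S\ge\Phi'(S)F/2.
\]
So $\cL\Theta\ge0$ everywhere, and $\cL\Theta>0$ on a non-empty open set. If the invariant measure were finite, the time average of $\cL\Theta$ would converge to a positive, possibly infinite, limit. Then \eqref{eq:LLN} would give $\Theta(X(t))\to\infty$, contradicting recurrence.

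Consequently, the fraction of time spent in the compact set $\{d\ge\delta,\ E\le R\}$ tends to zero. By \eqref{eq:growth}, the upper limit of the fraction of time with $E>R$ is $O(1/R)$. Letting $R\to\infty$ proves Item 3).

For Item 4), let $\mathsf A_j$ be the event $\dist(p(t),\Sigma_j)\to0$, and let $\mathsf A$ be the union of the $\mathsf A_j$ with $\Lambda_j<0$. Since $W_-\ge c\,d^{\beta k_3}$, there is $a>0$ such that $\{W_-\le2a\}$ misses $K$ and lies in $\{d<\epsilon_1/2\}$. For $\Lambda_j<0$, define
\[
D_j:=\{x\in\mathcal C_j:W_-(x)\le a\}.
\]
This set is closed in $\mathcal S$. It has non-empty interior, because $W_-(p,0)\to0$ as $d(p)\to0$.

Start in $D_j$, and let $T$ be the first time at which $W_-=2a$. Before $T$, the state stays in $\mathcal C_j\setminus K$. By Lemma \ref{lem:W}, $e^{c(t\wedge T)}W_-(X(t\wedge T))$ is a non-negative supermartingale. Hence $\mathbb P(T<\infty)\le1/2$, and $W_-(X(t))\to0$ almost surely on $\{T=\infty\}$. Thus $\mathbb P_x(\mathsf A_j)\ge1/2$ for $x\in D_j$. By Lemma \ref{lem:standard} and the Markov property, $\mathbb P_x(\mathsf A_j)$ is bounded away from zero on every compact set.

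Let $D$ be the union of these sets $D_j$. Consider a state outside $K\cup D$ at which $\cL V>0$. By Lemma \ref{lem:V}, it lies in a collar with $\Lambda_j<0$, and $F<2|\Lambda_j|$. Then
\[
a<W_-\le Ce^{-(\beta-\kappa)Z}F,
\]
so $Z$ is bounded above. It follows that $G=e^{\kappa Z}F$ is bounded, and then so is $\ell$. All such states therefore lie in one compact set $K'\supset K$. By Lemma \ref{lem:hit}, $X$ reaches $K'\cup D$ almost surely. The strong Markov property gives
\[
\inf_{x\in\mathcal S}\mathbb P_x(\mathsf A)>0.
\]
The event $\mathsf A$ is invariant under time shifts, so L\'evy's zero--one law gives $\mathbb P_{X(t)}(\mathsf A)\to\mathbf 1_{\mathsf A}$ almost surely. Hence $\mathsf A$ has probability one.

It remains to prove \eqref{eq:rate}. On $\mathsf A_j$, the state eventually stays in $\mathcal C_j$ and $d\to0$. By \eqref{eq:LY} and \eqref{eq:growth}, $\int_0^t\cL Y\,\dd s=-\Lambda_jt+o(t)$. By \eqref{eq:LLN}, $Y(X(t))/t\to-\Lambda_j$. Finally, $|Y-\ell|=O(\log t)$ by \eqref{eq:Yfacts} and \eqref{eq:growth}, which proves \eqref{eq:rate}.

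\subsection{Proof of Theorem \ref{thm:geometry}}\label{app:geometry}
Here $d$ is again the true distance, and we take $p_d=0$.

For Item 1), the normalized weight in \eqref{eq:Lambda} concentrates, as $\theta\to0$, on the set of points of $\Sigma_i$ nearest to $0$. Let $q$ be such a point. The surface $\Sigma_i$ separates $\R^n$ into two components. The connected set $\Omega$ lies in one of them, and $\eta$ points into that one. The open ball of radius $\|q\|$ about $0\in\Omega$ misses $\Sigma_i$, so it lies in the same component. Hence $\eta(q)=-q/\|q\|$, and $-\eta^\top\nabla U=k_1\dist(0,\Sigma_i)$ at $q$. The term $\theta\tr\bH$ tends to zero uniformly, which proves the claim.

For Item 2), a dilation reduces the problem to $\tau=1$. Let $\varphi$ be the standard Gaussian density. Then $\Lambda_i$ has the sign of
\[
I_i:=\int_{\Sigma_i}\big(\tr\bH-\eta^\top q\big)\varphi.
\]
On $\Sigma_0$, the outer normal of $\mathcal K_0$ is $\nu=-\eta$, and its mean curvature is $H_0=-\tr\bH$. For convex $\mathcal K_0$, \cite[Corollary 1.2]{KM} states that
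\[
\int_{\Sigma_0}(H_0-\nu^\top q)\varphi\le(\log\mathcal I)'\big(\mathcal N(\mathcal K_0)\big)\Big(\int_{\Sigma_0}\varphi\Big)^2,
\]
where $\mathcal I$ is the Gaussian isoperimetric profile. The left side is $-I_0$, and $(\log\mathcal I)'<0$ on $(1/2,1)$. This proves the first assertion.

If $d(0)^2\ge n$, then $\mathcal K_0$ contains the ball of radius $\sqrt n$ about $0$. This ball has Gaussian mass above $1/2$, since the median of a chi-square law is below its mean \cite{CR}. For $i\ge1$, convexity gives $\tr\bH\ge0$, and $\eta$ is the outer normal of $\mathcal K_i$. The divergence theorem yields
\[
I_i\ge-\int_{\mathcal K_i}\operatorname{div}(q\varphi)=\int_{\mathcal K_i}\big(\|q\|^2-n\big)\varphi>0.
\]

For Item 3), as $\theta\to\infty$ the ratio $\Lambda_0/\theta$ tends to the unweighted mean of $\tr\bH$ over $\Sigma_0$. This mean is negative if $\mathcal K_0$ is convex. If $n=2$, it equals $-2\pi$ divided by the length of $\Sigma_0$, by the theorem of turning tangents.

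For Item 4), take again $\tau=1$, and drop the normalizing factor of $\varphi$. Given $l>0$ and a large integer $k$, let $\delta:=l/(2\pi k)$ and
\[
g(y):=a+\delta\big(2+\cos(y/\delta)\big).
\]
Let $\mathcal K_1$ be the plate $\{(x,y):|y|\le l,\ a\le x\le g(y)\}$, closed smoothly at both ends within $\{x\ge a\}$ by caps of a fixed shape scaled by $\delta$. Take a large circle about $0$ as the outer wall. Then $d(0)=a$.

We compute $I_1$ as $k\to\infty$. Let $m_l:=\int_{-l}^le^{-(a^2+y^2)/2}\,\dd y$. The flat side contributes $am_l$. The caps have length $O(\delta)$, and their total absolute curvature is a constant $C_3$ independent of $l$ and $k$. They contribute at most $C_3e^{-(a^2+l^2)/2}+o(1)$. On the corrugated side, with arclength $s$,
\[
\tr\bH\,\dd s=-\dd(\arctan g'),\qquad \eta^\top q\,\dd s=(g-yg')\,\dd y.
\]
Since $g'(\pm l)=0$, integration by parts shows that this side contributes
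\[
-\int_{-l}^l\Big[g\big(1+g'\arctan g'\big)+y\big(\arctan g'-g'\big)\Big]\varphi\,\dd y.
\]
Here $g\to a$ uniformly and $g'=-\sin(y/\delta)$. By periodic averaging, this contribution tends to $-a(1+b)m_l$, where
\[
b:=\frac1{2\pi}\int_0^{2\pi}\sin t\,\arctan(\sin t)\,\dd t>0.
\]
Therefore
\[
\limsup_{k\to\infty}I_1\le C_3e^{-(a^2+l^2)/2}-ab\,m_l.
\]
The right side is negative for large $l$. Fixing such an $l$ and then a large $k$ gives $\Lambda_1<0$.

\begin{thebibliography}{99}

\bibitem{Khatib}
O.~Khatib, ``Real-time obstacle avoidance for manipulators and mobile robots,'' {\em Int. J. Robotics Research}, vol.~5, 1986.

\bibitem{DAF}
L.~Smaili, Z.~Tang, S.~Berkane, and T.~Hamel, ``Dissipative avoidance feedback for reactive navigation under second-order dynamics,'' arXiv:2410.02903, 2024.

\bibitem{Tang}
Z.~Tang, R.~Cunha, T.~Hamel, and C.~Silvestre, ``Constructive barrier feedback for collision avoidance in leader-follower formation control,'' in {\em IEEE Conference on Decision and Control}, 2023.

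\bibitem{HM}
D.~P. Herzog and J.~C. Mattingly, ``Ergodicity and Lyapunov functions for Langevin dynamics with singular potentials,'' {\em Comm. Pure Appl. Math.}, vol.~72, 2019.

\bibitem{Clark}
A.~Clark, ``Control barrier functions for stochastic systems,'' {\em Automatica}, vol.~130, 2021.

\bibitem{SoClarkFan}
O.~So, A.~Clark, and C.~Fan, ``Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold,'' arXiv:2312.02430, 2023.

\bibitem{Elamvazhuthi}
K.~Elamvazhuthi, ``Noise-induced navigation in non-convex domains and compact manifolds,'' arXiv:2610.10949, 2026.

\bibitem{Maury}
B.~Maury, ``A gluey particle model,'' {\em ESAIM: Proceedings}, vol.~18, 2007.

\bibitem{Lefebvre}
A.~Lefebvre, ``Numerical simulation of gluey particles,'' arXiv:0802.2816, 2008.

\bibitem{Benaim}
M.~Bena\"im, ``Stochastic persistence,'' arXiv:1806.08450, 2018.

\bibitem{HN}
A.~Hening and D.~H. Nguyen, ``Coexistence and extinction for stochastic Kolmogorov systems,'' {\em Ann. Appl. Probab.}, vol.~28, 2018.

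\bibitem{BRY}
Y.~Bakhtin, R.~Raqu\'epas, and L.-S. Young, ``Random attractors and nonergodic attractors for diffusions with degeneracies,'' arXiv:2508.20968, 2025.

\bibitem{FK}
M.~Freidlin and L.~Koralov, ``Asymptotics in the Dirichlet problem for second order elliptic equations with degeneration on the boundary,'' arXiv:2106.15766, 2021.

\bibitem{KL}
L.~Koralov and C.~Liu, ``Limiting behavior of randomly perturbed diffusions with invariant repelling surfaces,'' arXiv:2602.07157, 2026.

\bibitem{BFF}
S.~Belan, I.~Fouxon, and G.~Falkovich, ``Localization-delocalization transitions in turbophoresis of inertial particles,'' {\em Phys. Rev. Lett.}, vol.~112, 2014.

\bibitem{KM}
A.~V. Kolesnikov and E.~Milman, ``Sharp Poincar\'e-type inequality for the Gaussian measure on the boundary of convex sets,'' in {\em Geometric Aspects of Functional Analysis}, Springer, 2017; arXiv:1601.02925.

\bibitem{Hormander}
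L.~H\"ormander, ``Hypoelliptic second order differential equations,'' {\em Acta Math.}, vol.~119, 1967.

\bibitem{IK}
K.~Ichihara and H.~Kunita, ``A classification of the second order degenerate elliptic operators and its probabilistic characterization,'' {\em Z. Wahrsch. Verw. Gebiete}, vol.~30, 1974.

\bibitem{MT}
S.~P. Meyn and R.~L. Tweedie, ``Stability of Markovian processes,'' Parts II and III, {\em Adv. Appl. Probab.}, vol.~25, 1993.

\bibitem{ADR}
J.~Az\'ema, M.~Kaplan-Duflo, and D.~Revuz, ``Mesure invariante sur les classes r\'ecurrentes des processus de Markov,'' {\em Z. Wahrsch. Verw. Gebiete}, vol.~8, 1967.

\bibitem{HS}
C.~Henderson and S.~Snelson, ``$C^\infty$ smoothing for weak solutions of the inhomogeneous Landau equation,'' {\em Arch. Ration. Mech. Anal.}, vol.~236, 2020; arXiv:1707.05710.

\bibitem{IM}
C.~Imbert and C.~Mouhot, ``The Schauder estimate in kinetic theory with application to a toy nonlinear model,'' {\em Annales Henri Lebesgue}, vol.~4, 2021.

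\bibitem{LRS}
T.~Leli\`evre, M.~Rousset, and G.~Stoltz, ``Langevin dynamics with constraints and computation of free energy differences,'' {\em Math. Comp.}, vol.~81, 2012.

\bibitem{CR}
J.~Chen and H.~Rubin, ``Bounds for the difference between median and mean of gamma and Poisson distributions,'' {\em Statist. Probab. Lett.}, vol.~4, 1986.

\end{thebibliography}

\end{document}
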